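# A Short Proof of the Definiteness Theorem for the One Factor Nearest Correlation Matrix Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a correlation matrix is fitted exactly by a one factor model with loading vector $x\in\mathbb{R}^n$, the Hessian of the squared Frobenius norm error is four times $H(x)=(x^Tx)I+xx^T-2\operatorname{diag}(x_i^2)$. Borsdorf, Higham, and Raydan proved that $H(x)$ is positive semidefinite, and is nonsingular exactly when $x$ has at least three nonzero components. We prove the whole of this theorem with one application of the Cauchy–Schwarz inequality and the observation that among three nonzero real numbers two have the same sign. We also give a short proof of their rank formula for one factor correlation matrices with loadings in $[-1,1]$, and for $x\neq0$ we determine the smallest eigenvalue of $H(x)$ to within a factor 2.

**Key words.** correlation matrix, factor structure, Hessian, positive semidefinite matrix, Cauchy–Schwarz inequality

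**AMS subject classifications.** 15A45, 65F30, 90C30

## 1. Introduction

Models of credit risk often attribute the dependence among many random variables to a few common factors [1]. With one factor, and with the variables scaled to have unit variance, the correlation matrix is

$$
C(x)=\operatorname{diag}(1-x_i^2)+xx^T,\qquad x\in\mathbb{R}^n, \tag{1.1}
$$

where the model requires $|x_i|\le 1$. Calibrating the model to a symmetric matrix $A$ with unit diagonal means minimizing

$$
f(x)=\|A-C(x)\|_F^2=\sum_{i\ne j}(x_ix_j-a_{ij})^2. \tag{1.2}
$$

This problem and its $k$ factor version are studied by Borsdorf, Higham, and Raydan [3], and further algorithms are given by Li, Qi, and Xiu [6].

No theorem in [3] is labeled as the main one. We take it to be the definiteness theorem for the Hessian [3, Thm. 3.6], which concludes that paper's analysis of the one factor nearness problem. We also treat the other natural candidate, the rank formula [3, Thm. 3.4].

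The original proof of the definiteness theorem normalizes the signs and order of the $x_i$, splits off the zero components, and applies a congruence to obtain diagonal dominance. It then uses Gershgorin's theorem and a second theorem about eigenvalues on the boundary of the Gershgorin discs.

A shorter route is available from work on matrix completion. The closest result is that of Zhang, Yalcin, Lavaei, and Sojoudi [9, App. D.3], who characterize the weighted rank one completion problems whose Hessian is positive definite at a global solution. Their proof follows an odd cycle in a graph. Odd cycles play the same role for generic $x$ in Singer and Cucuringu [8, sect. 5] and Leung, Drton, and Hara [5, sect. 3], and they also govern the singularity of the signless Laplacian [4]. The condition of three nonzero loadings is itself classical, being the identifiability condition for one factor given by Anderson and Rubin [2].

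Our proof instead passes to absolute values, a device familiar from Ostrowski's comparison matrix [7]. The device is effective here because the comparison matrix of $H(x)$ is $(x^Tx)I-|x||x|^T$, whose semidefiniteness is just the Cauchy–Schwarz inequality.

Section 2 proves the two theorems and compares the proofs with earlier ones. Section 3, which is not needed for those proofs, makes the definiteness theorem quantitative. Section 4 gives a summary. None of our proofs relies on a result from the references.

We write $|x|$ for the vector with components $|x_i|$, $e_i$ for the $i$th unit vector, and $\|\cdot\|_2$ for the Euclidean and spectral norms. Sums over $i\ne j$ are over ordered pairs.

## 2. One factor problem

We start with the rank of $C(x)$, for which the standard relation $\operatorname{rank}(GG^T)=\operatorname{rank}(G)$ is enough.

**Theorem 2.1** ([3, Thm. 3.4]). *Let $x\in\mathbb{R}^n$ satisfy $|x_i|\le1$ for all $i$, with strict inequality for exactly $p$ indices. Then $\operatorname{rank}(C(x))=\min(p+1,n)$.*

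*Proof.* We have $C(x)=GG^T$ with $G=\bigl[\operatorname{diag}\bigl((1-x_i^2)^{1/2}\bigr),\ x\bigr]$. The first $n$ columns of $G$ span the same space as the $p$ vectors $e_i$ with $|x_i|<1$. If $p=n$ this space is $\mathbb{R}^n$. If $p<n$ then $|x_j|=1$ for some $j$, so the last column lies outside the space and $\operatorname{rank}(G)=p+1$. $\square$

This replaces the determinant formula, the Schur complement, and the Sherman–Morrison formula used in [3].

We turn to the Hessian. Differentiating (1.2) gives $\partial f/\partial x_i=4\sum_{j\ne i}(x_ix_j-a_{ij})x_j$, and a second differentiation gives

$$
\nabla^2f(x)=4\bigl(H(x)+C(x)-A\bigr),\qquad H(x)=(x^Tx)I+xx^T-2\operatorname{diag}(x_i^2). \tag{2.1}
$$

Thus $\nabla^2 f(x)=4H(x)$ when the fit is exact. For $n=3$, for instance,

$$
H(x)=\begin{bmatrix}x_2^2+x_3^2&x_1x_2&x_1x_3\\ x_1x_2&x_1^2+x_3^2&x_2x_3\\ x_1x_3&x_2x_3&x_1^2+x_2^2\end{bmatrix}.
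$$

The main theorem needs no bound on the $x_i$.

**Theorem 2.2** ([3, Thm. 3.6]). *For every $x\in\mathbb{R}^n$ the matrix $H=H(x)$ is positive semidefinite. It is nonsingular if and only if $x$ has at least three nonzero components.*

*Proof.* Let $0\ne z\in\mathbb{R}^n$ and put $u_i=x_iz_i$. By the Cauchy–Schwarz inequality for $|x|$ and $|z|$,

$$
\begin{aligned}
z^THz&=\|x\|_2^2\|z\|_2^2+\Bigl(\sum_i u_i\Bigr)^2-2\sum_i u_i^2\\
&\ge\Bigl(\sum_i|u_i|\Bigr)^2+\Bigl(\sum_i u_i\Bigr)^2-2\sum_i u_i^2
=\sum_{i\ne j}\bigl(|u_iu_j|+u_iu_j\bigr)\ \ge\ 0 .
\end{aligned}\tag{2.2}
$$

So $H$ is positive semidefinite, and $Hz=0$ exactly when both inequalities are equalities, that is, when

(a) $|x|$ is a multiple of $|z|$, and

(b) at most one $u_i$ is positive and at most one is negative.

Under (a), $x_i\ne0$ implies $u_i\ne0$, so (b) allows at most two nonzero $x_i$. Conversely, if $x$ has one or two nonzero components, changing the sign of one of them gives a $z$ satisfying (a) and (b). If $x=0$ then $H=0$. $\square$

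The proof uses none of the reductions or eigenvalue inclusion theorems of [3]. A stricter comparison is with the odd cycle argument of [9], stripped of everything that is needed only for general graphs. That argument then has four steps.

1. Establish the identity $z^THz=\sum_{i<j}(x_iz_j+x_jz_i)^2$, so that a null vector solves the system $x_iz_j+x_jz_i=0$, $i<j$.
2. Choose three indices at which $x$ is nonzero, and eliminate around this triangle to show that $z$ vanishes there.
3. Use the remaining equations to carry the conclusion to the other indices.
4. Construct a null vector when no such triangle exists.

In our proof, (2.2) takes the place of step 1 and the null vector in step 4 is read off from (a) and (b). The elimination and propagation in steps 2 and 3 disappear, since no linear system arises: condition (a) deals with all the moduli at once, and only signs remain to be counted.

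The stripped-down argument is already short, so the saving over it is more modest than the saving over [3]. The two arguments are linked by the identity

$$
(x_iz_j+x_jz_i)^2=(|x_iz_j|-|x_jz_i|)^2+2(|u_iu_j|+u_iu_j),
$$

and our count of signs corresponds to the fact that a triangle is not bipartite.

## 3. Eigenvalue bounds

Theorem 2.2 is used in [3] to show that a stationary point with at least three nonzero components is a local minimizer if the residual is small enough, but no threshold is given there. We now supply one. For $x\ne0$, number the components so that $|x_1|=\max_i|x_i|$, and define

$$
\mu(x)=\frac{2}{\|x\|_2^2}\sum_{2\le i<j\le n}x_i^2x_j^2 .
$$

This quantity is positive exactly when $x$ has at least three nonzero components. We are not aware of an earlier statement of the following bounds.

**Theorem 3.1.** *For every nonzero $x\in\mathbb{R}^n$,*

$$
\mu(x)\le\lambda_{\min}(H(x))\le2\mu(x). \tag{3.1}
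$$

*For each $n\ge3$ the constants $1$ and $2$ are best possible.*

*Proof.* Both $H$ and $\mu$ are homogeneous of degree 2, so we may assume that $\|x\|_2=1$. For the unit vector $z=[-x_1,x_2,\dots,x_n]^T$ the first inequality in (2.2) is an equality and gives $z^THz=2\mu$. This proves the upper bound.

For the lower bound, put $b_i=x_i^2$ and $\delta=b_1^2-\sum_{i\ge2}b_i^2$. Then $\mu=(1-b_1)^2-\sum_{i\ge2}b_i^2=1-2b_1+\delta$, so for any $z$,

$$
z^T(H-\mu I)z=(x^Tz)^2+2\sum_{i\ge2}(b_1-b_i)z_i^2-\delta\|z\|_2^2. \tag{3.2}
$$

This is nonnegative if $\delta\le0$, so suppose that $\delta>0$. For $i\ge2$ we have $0<b_1+b_i\le1$ and $\delta\le b_1^2-b_i^2$, and hence

$$
\delta\le\frac{\delta}{b_1+b_i}\le b_1-b_i. \tag{3.3}
$$

Applying the Cauchy–Schwarz inequality to $x_1z_1=x^Tz-\sum_{i\ge2}x_iz_i$ gives

$$
b_1z_1^2\le\Bigl(\delta+\sum_{i\ge2}b_i(b_1+b_i)\Bigr)\Bigl(\frac{(x^Tz)^2}{\delta}+\sum_{i\ge2}\frac{z_i^2}{b_1+b_i}\Bigr).
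$$

The first factor on the right is $b_1^2+b_1(1-b_1)=b_1$. Multiplying by $\delta/b_1$ and using (3.3), we obtain

$$
\delta z_1^2\le(x^Tz)^2+\sum_{i\ge2}(b_1-b_i)z_i^2 .
$$

By (3.3) we also have $\delta z_i^2\le(b_1-b_i)z_i^2$ for $i\ge2$. Adding these inequalities shows that (3.2) is nonnegative, which proves the lower bound.

To see that the constants cannot be improved, let $\epsilon\to0$ in two examples. For $x=[1,1,\epsilon,0,\dots,0]^T$, the vector $e_1-e_2$ is an eigenvector of $H$ with eigenvalue $\epsilon^2$, while $\mu=2\epsilon^2/(2+\epsilon^2)$. Together with (3.1) this gives $\lambda_{\min}/\mu\to1$.

For $x=[1,\epsilon,\epsilon,0,\dots,0]^T$ we have $\det H=4\epsilon^4(1+2\epsilon^2)^{n-3}$ and $H\to\operatorname{diag}(0,1,\dots,1)$, so $\lambda_{\min}/(4\epsilon^4)\to1$. Since $\mu=2\epsilon^4/(1+2\epsilon^2)$, it follows that $\lambda_{\min}/\mu\to2$. $\square$

**Corollary 3.2.** *Let $A\in\mathbb{R}^{n\times n}$ be symmetric with unit diagonal. If $x\ne0$, $\nabla f(x)=0$, and $\|A-C(x)\|_2<\mu(x)$, then $x$ is a strict local minimizer of $f$. The last condition holds in particular if $f(x)<\mu(x)^2$.*

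*Proof.* By (2.1) and (3.1), $\lambda_{\min}(\nabla^2f(x))\ge4(\mu(x)-\|A-C(x)\|_2)>0$. The final statement follows from $\|A-C(x)\|_2\le\|A-C(x)\|_F$. $\square$

## 4. Conclusions

The definiteness theorem of [3] follows, for every real $x$, from the single chain of inequalities (2.2) and its cases of equality. The proof also explains the number three in the statement: for a null vector $z$, each nonzero loading $x_i$ must give the product $x_iz_i$ a sign of its own, and only two signs are available. For loadings in $[-1,1]$ the rank formula can be read from a factorization $C(x)=GG^T$. For $x\ne0$, the bounds (3.1) turn the definiteness theorem into an explicit sufficient condition for a stationary point of $f$ to be a strict local minimizer.
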